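# Fairness in Ranking under Shrinking Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual remedy for disparate uncertainty is to collect better data on the affected group. Under the Probability Ranking Principle, however, better data on a group can leave fewer of its relevant candidates in the top $k$. We ask what it costs to rule this out within the Equal-Opportunity Ranking (EOR) framework of Rastogi and Joachims, and show that the worst-case price is exactly one ninth.

For any number of groups and any EOR tolerance $\delta$, we construct a $\delta$-fair ranking policy under which reducing a group's uncertainty never raises that group's cost. At every prefix it finds at least $8/9$ as many relevant candidates, in expectation, as the best $\delta$-fair selection. For every $\delta>0$, no larger constant holds for all numbers of groups. For deterministic rules that keep each group in order, the optimal constant without a fairness constraint is exactly $3/4$.

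## 1 Introduction

Rankings decide which candidates a human evaluator gets to see. Rastogi and Joachims [1] show that they become unfair when the relevance model knows more about one group than another. They propose the EOR criterion in response, and they encourage practitioners to gather the missing data. This advice raises a question: *does a group benefit when the uncertainty about it is reduced?*

Consider a school that starts sending detailed transcripts to a college. The college can now recognize the school's best students. But its other students, many of them qualified, may fall just below the cutoff for review. The model has improved, the applicants are unchanged, and fewer of the school's qualified students are read. The school would have served them better by withholding the transcripts.

We call a ranking rule *uncertainty-monotone* if this never happens. Exact EOR has this property, but it can find arbitrarily fewer relevant candidates than a policy with a small fairness tolerance. As we show, using any positive tolerance optimally destroys the property. Our contributions are the following.

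- A **monotone and fair ranking policy**. For every tolerance $\delta$, it retains $8/9$ of the best $\delta$-fair selection at all prefixes simultaneously. No group or coalition of groups gains by withholding information (Theorem 5.1).
- A **matching impossibility result**. For every $\delta>0$, no monotone rule for $G$ groups guarantees more than $8/9+O(1/G)$ (Theorem 5.2).
- The **exact constant for deterministic, order-preserving rules**. A single sort retains $3/4$ of the unconstrained optimum, and this is best possible for every $G\ge2$ (Theorem 6.1).

A principal can therefore promise every group that better data will not be used against it, and the cost of this promise stays bounded however many groups there are.

## 2 Related Works

*Information and Fairness:* Garg, Kim and Reingold [2] show that refining a calibrated predictor improves the optimal value of fair selection programs. They also show that it improves a group's true positive rate at a fixed selection rate. In a ranking, the group's selection rate itself responds to the refinement, and this response is our subject. Immorlica, Ligett and Ziani [3] show that a school can lower its false negative rate by pooling students, building on Ostrovsky and Schwarz [4]. The harm illustrated in Section 3 is therefore known. To our knowledge, the cost of eliminating it has not been studied.

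*Competitive Disclosure:* Banerjee, Munagala, Shen and Wang [5] let individual candidates garble their signals to a principal who selects the highest posterior means. They bound the price of anarchy between $2$ and $22.19$. Their model differs from ours, so the constants are not directly comparable. We design the principal's rule so that full disclosure is dominant, in the spirit of approximate mechanism design without money [6].

*Monotonicity in Fair Division:* Monotonicity axioms are classical in bargaining [7]. Chen and Maskin [8] show that efficiency, symmetry and gains for everyone from technological progress force egalitarianism. We protect only the group whose information improves, and we measure the resulting loss.

Our proofs borrow three tools: comparative statics on lattices [9], efficiency bounds from variational inequalities [10], and cumulative rounding [11, 12]. The new ingredient is the virtual cost of Section 5.

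## 3 Harm due to Reduced Uncertainty in Rankings

We use the model of [1]. There are $n$ candidates in $G\ge 2$ disjoint groups. Group $g$ has calibrated relevance probabilities
$$1\ge p_{g,1}\ge\dots\ge p_{g,n_g}>0,$$
and $N_g=nRel(g)=\sum_jp_{g,j}$. A *ranking rule* maps each instance $p$ to a policy $\pi$, which is a distribution over rankings. The principal reviews the top $k$, where $k$ is unknown to the rule.

Let $nRel(g|\pi_k)$ be the expected number of relevant candidates from $g$ in the top $k$. The cost to the group is
$$c(g|\pi_k)=1-nRel(g|\pi_k)/N_g .$$

Let $F_g(j)=p_{g,1}+\dots+p_{g,j}$, interpolated linearly on $[0,n_g]$. Its inverse $K_g$ is convex and strictly increasing, with $K_g(0)=0$. The value $K_g(u)$ is the least expected number of reviews that finds $u$ relevant candidates of $g$ in expectation.

**Definition 3.1 (Sharpness).** The vector $p_g$ is *at least as sharp* as $p'_g$, written $p_g\succeq p'_g$, if the two have the same length and sum and $F_g\ge F'_g$. The last condition is equivalent to $K_g\le K'_g$.

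This is majorization, the form that Blackwell's informativeness order [13] takes here. For example, dropping a feature replaces the probabilities of the candidates it distinguished by their average, which gives a less sharp vector.

### 3.1 Illustrative Example

Take $k=4$, with $p_A=(0.5,0.5,0.5,0.5)$ and $p_B=(0.55,0.55,0.55,0.55)$. The Probability Ranking Principle (PRP) sorts by probability, so it selects all of B and B has cost $0$.

Now a new test sharpens $p_B$ to $(1,0.4,0.4,0.4)$. PRP selects just one candidate from B, whose cost rises to $6/11$. Under the best policy that equalizes group costs, the same test lowers both costs from $1/2$ to $8/19$.

## 4 Uncertainty Monotonicity in Ranking

**Axiom 1 (Uncertainty-Monotone Ranking Rule).** Suppose $p$ and $p'$ differ only in group $g$, with $p_g\succeq p'_g$. Then their policies satisfy $c(g|\pi_k)\le c(g|\pi'_k)$ for every $k$.

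We call such a rule *monotone*. If a group can coarsen its own scores and wants to minimize its cost, the axiom makes full disclosure a dominant strategy.

For $\delta\in[0,1]$, the EOR criterion of [1] defines the set
$$P_\delta=\Big\{u\in\prod_g[0,N_g]:\ \frac{u_g}{N_g}-\frac{u_h}{N_h}\le\delta\ \text{ for all } g,h\Big\}.$$
A policy is *$\delta$-EOR fair* if $(nRel(g|\pi_k))_g\in P_\delta$ for all $k$. A single ranking counts as a deterministic policy.

Our benchmark is the best fair selection that knows $k$, may randomize, and ignores Axiom 1:
$$\mathrm{OPT}_\delta(k)=\max\Big\{\sum_g v_g:\ v\in P_\delta,\ \sum_gK_g(v_g)\le k\Big\}.$$
This is the linear relaxation used in [1]. For $\delta=1$ it equals the value of PRP.

**Definition 4.1 (Effectiveness).** A rule is *$\alpha$-effective at tolerance $\delta$* if $\sum_g nRel(g|\pi_k)\ge\alpha\,\mathrm{OPT}_\delta(k)$ for every instance and every $k$.

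One could ask for more than Axiom 1, namely that sharpening one group never hurts *any* group. For $\delta>0$ this forces $\alpha\le1/G$. To see this, take $k=1$ and $G$ identical groups with all probabilities equal to a small $\eta$ and $N_g\ge2/\delta$. Some group is ranked first with probability at most $1/G$. Sharpen it so that its best candidate has probability $1$. The other groups must keep their chances, so the rule finds at most $1/G+\eta$, while $\mathrm{OPT}_\delta(1)=1$. On the same instance, exact EOR finds at most $G\eta$.

## 5 Computing Monotone EOR-Fair Rankings

The optimal selection compares groups by their marginal review cost, which is the slope of $K_g$. Sharpening lowers $K_g$ but can raise its slope, and this causes the harm in Section 3.1. We replace the slope by a quantity that sharpening can only lower.

Let $\rho=9/8$. For $0\le u<N_g/\rho$, define the **virtual cost** and its integral by
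$$\gamma_g(u)=\min_{j:\,F_g(j)>\rho u}\ \frac{j}{F_g(j)}\cdot\frac{F_g(j)-u}{F_g(j)-\rho u},\qquad \Gamma_g(u)=\int_0^u\gamma_g(w)\,dw, \tag{1}$$
where $j\in\{1,\dots,n_g\}$. The first factor is the number of reviews per relevant candidate among the group's top $j$. The second is a surcharge that grows as those candidates are used up.

For $t\ge0$, let
$$u(t)=\arg\max\Big\{\sum_g\big(t\,u_g-\Gamma_g(u_g)\big):\ u\in P_\delta,\ u_g<N_g/\rho\text{ for all }g\Big\}. \tag{2}$$
This is a convex program in $G$ variables. Write $N=(N_1,\dots,N_G)$.

> **Algorithm 1: Monotone EOR**
>
> **Input:** sorted probabilities for each group, and a tolerance $\delta$.
>
> 1. Form the path that follows $u(t)$ for $t\in[0,\infty)$ and then $sN$ for $s\in[8/9,1]$.
> 2. For $k=0,\dots,n$, find the point $u^k$ on the path with $\sum_gK_g(u_g^k)=k$. Set $x_g^k=K_g(u_g^k)$.
> 3. Merge the groups' sorted lists at random so that, for all $g$ and $k$, the top $k$ contains $\lfloor x_g^k\rfloor$ or $\lceil x_g^k\rceil$ members of $g$, with mean $x_g^k$ (Lemma A.5).

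**Theorem 5.1 (Fairness, Monotonicity and Cost Guarantee).** For every $G$ and every $\delta\in[0,1]$, Algorithm 1 has the following properties.

(a) Its policy is $\delta$-EOR fair. Every ranking it can output is $(\delta+2\delta_{max})$-EOR fair, where $\delta_{max}=\max_g p_{g,1}/N_g$.

(b) It is monotone. More generally, fix $k$ and let every group in a set $T$ switch to a vector that is no sharper than before. If this lowers the cost of one group in $T$, it raises the cost of another group in $T$.

(c) It is $8/9$-effective at tolerance $\delta$.

*Proof Sketch:* The set $P_\delta$ is a lattice, and sharpening lowers $\gamma_g$. If a group gained by becoming less sharp, the parameter $t$ would have to rise. Some other group must then lose reviews, which requires $t$ to fall. For (c), we show that
$$K_g(v)-K_g(u)\ge\gamma_g(u)(v-\rho u)$$
and test the optimality of (2) against $8/9$ of the benchmark solution. Appendix A.1 gives the full proof. ∎

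In the example of Section 3.1 with $\delta=1$, the new test raises B's expected number of relevant candidates from about $1.28$ to about $1.38$. The principal then finds about $2.40$ in total, compared with $2.5$ under PRP.

The next theorem shows that the constant is forced by monotonicity alone. It does not assume that the rule is fair or keeps each group in order.

**Theorem 5.2 (Optimality of 8/9).** Let $\delta>0$ and $m=\lfloor G/2\rfloor$. If a monotone rule for $G$ groups is $\alpha$-effective at tolerance $\delta$, then
$$\alpha\le\min\Big\{\frac{11}{12},\ \frac{8m+6}{9m+6}\Big\}.$$

*Proof Sketch:* A flat group has many good candidates. Its sharpened version has one outstanding candidate and otherwise weak ones. An effective rule must review flat groups deeply, so monotonicity forces it to review the weak candidates of sharp groups as well. Appendix A.2 gives the full proof. ∎

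At $\delta=0$ the set $P_0$ is a segment, and Algorithm 1 is exactly optimal. The best guarantee valid for all $G$ is therefore $1$ at $\delta=0$ and $8/9$ at every $\delta>0$.

## 6 Extension to Deterministic Rankings

The EOR algorithm of [1] is deterministic and *order-preserving*: it lists each group in decreasing order of probability. We now determine what monotone rules of this kind can achieve. Set $F_g(y)=N_g$ for $y\ge n_g$.

> **Algorithm 2: Look-Ahead Ranking**
>
> 1. Give the $j$-th candidate of group $g$ the key $F_g(m_j)/m_j$, where $m_j=\max\{1,3(j-1)\}$.
> 2. Sort by decreasing key. Break ties by group index and then by $j$.

Each candidate is thus scored by the average probability of her group down to about three times her own depth. The running time is $O(n\log n)$.

**Theorem 6.1 (Deterministic Guarantee).** Algorithm 2 is order-preserving, monotone, and $3/4$-effective at tolerance $1$. For every $G\ge2$, no deterministic order-preserving monotone rule achieves a larger constant.

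*Proof Sketch:* A deterministic rule cannot take a position away from a group that has become only slightly sharper. Hence the group's number of positions must itself be monotone, and this stronger requirement lowers the constant to $3/4$. Appendix A.3 proves both directions. ∎

Such rules also cannot be approximately fair, which is why Algorithm 1 randomizes.

**Proposition 6.2 (Determinism vs. Fairness).** For every deterministic order-preserving monotone rule and every integer $M\ge2$, there is a two-group instance with $\delta_{max}\le1/M$ in which the group costs differ by at least $1-2/M$ at some prefix.

The proof is in Appendix A.4. The algorithm of [1] keeps this difference at most $\delta_{max}$, so it is not exactly monotone.

## 7 Conclusion

A ranking can guarantee that better information about a group never hurts that group. Under any positive EOR tolerance, the worst-case price is one ninth of the relevant candidates that could be found.

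The constant $8/9$ is tight over all numbers of groups, but we have not determined the best randomized constant for each fixed $G$. For two groups it lies between $8/9$ and $11/12$. All our results are worst-case guarantees, and we have not measured the loss on real data.

## 8 Ethical Considerations

Axiom 1 protects a group's relevant candidates in aggregate. An individual can still lose when more is learned about her. Like [1], we assume calibrated scores, disjoint groups and an accurate reviewer. The incentive guarantee covers withholding information, and it does not cover falsifying it.

## Appendix A: Proofs

### A.1 Proof of Theorem 5.1

The set $P_\delta$ is closed and convex, contains $sN$ for $s\in[0,1]$, and is unchanged by sharpening. It is also closed under coordinatewise maximum and minimum. Indeed, $r_g\le r_h+\delta$ and $r'_g\le r'_h+\delta$ imply the same inequality for the maxima and for the minima.

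By Lemma A.4, the points $u^k$ are well defined and nondecreasing in $k$. By Lemma A.5, the policy exists and satisfies $nRel(g|\pi_k)=u^k_g$.

A small step from $u=u(t)$ toward any $z\in P_\delta$ stays feasible in (2). Hence
$$\sum_g\big(t-\gamma_g(u_g)\big)(z_g-u_g)\le0\qquad\text{for all }z\in P_\delta. \tag{3}$$

**Fairness.** The whole path lies in $P_\delta$. In each sampled ranking, the number of members of $g$ in the top $k$ is within $1$ of $x_g^k$. Their total probability is therefore within $p_{g,1}$ of $u_g^k$. This proves (a).

**Monotonicity.** Let $p_g\succeq p'_g$ for $g\in T$, and let $p_g=p'_g$ otherwise. Let $u$ and $u'$ be the respective points for prefix $k$. Suppose for contradiction that $u'_g\ge u_g$ throughout $T$, strictly for some group.

Then $K'_g(u'_g)\ge K_g(u_g)$ throughout $T$, strictly for that group. Both points use exactly $k$ reviews, so some $h\notin T$ has $u'_h<u_h$. Thus $u$ and $u'$ are incomparable coordinatewise.

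A point $sN$ with $s\ge8/9$ is comparable with every point of either path. It follows that $u=u(t)$ and $u'=u'(t')$ for some finite $t,t'$, where $u'(\cdot)$ solves (2) for $p'$.

The set $\{g:u'_g>u_g\}$ is nonempty, so Lemma A.3 gives $t'>t$. The set $\{g:u_g>u'_g\}$ is nonempty and disjoint from $T$, so the two instances agree on it. Lemma A.3 with the roles exchanged gives $t>t'$. This contradiction proves (b), and Axiom 1 is the case $|T|=1$.

**Effectiveness.** Let $k\ge1$, let $u=u^k$, and let $v$ attain $\mathrm{OPT}_\delta(k)$. If $u=sN$ with $s\ge8/9$, the claim follows from $v\le N$.

Otherwise $u=u(t)$, and $t>0$ because $u(0)=0$. Since $P_\delta$ is convex and contains $0$, it contains $v/\rho$. Apply (3) with $z=v/\rho$, multiply by $\rho$, and use Lemma A.2:
$$t\sum_g(v_g-\rho u_g)\le\sum_g\gamma_g(u_g)(v_g-\rho u_g)\le\sum_g\big(K_g(v_g)-K_g(u_g)\big)\le k-k=0.$$
Hence $\sum_gu_g\ge\frac89\sum_gv_g$, which proves (c). ∎

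**Lemma A.1.** On $[0,N_g/\rho)$, the function $\gamma_g$ is positive, continuous and strictly increasing, and $\Gamma_g(u)\to\infty$ as $u\uparrow N_g/\rho$. If $p_g\succeq p'_g$, then $\gamma_g\le\gamma'_g$.

*Proof.* The $j$-th term of (1) equals
$$\frac{j}{F_g(j)}\Big(1+\frac{u}{8(F_g(j)-\rho u)}\Big).$$
Give it the value $+\infty$ when $F_g(j)\le\rho u$. It is then a continuous map of $u$ into $(0,\infty]$, strictly increasing where finite. It is also nonincreasing in $F_g(j)$. These properties pass to the minimum, which is finite because of the term $j=n_g$.

Near $N_g/\rho$, only the term $j=n_g$ is finite. It is at least a positive constant times $1/(N_g-\rho u)$, so the integral diverges. ∎

**Lemma A.2.** For $u\in[0,N_g/\rho)$ and $v\in[0,N_g]$,
$$K_g(v)-K_g(u)\ge\gamma_g(u)(v-\rho u).$$

*Proof.* We drop the subscript. Both sides are affine in $v$ between consecutive values $F(i)$, so we may assume $v=F(i)$ for an integer $i\ge0$.

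**Case I: $v>\rho u$.** Convexity and $K(0)=0$ give $K(u)\le iu/v$. Therefore
$$K(v)-K(u)\ge \frac iv(v-u)\ge\gamma(u)(v-\rho u),$$
where the last step uses the $i$-th term of (1).

**Case II: $u\le v\le\rho u$.** The left side is nonnegative and the right side is nonpositive.

**Case III: $v<u$.** Let $j$ attain the minimum in (1), and put $w=F(j)>\rho u$. By convexity,
$$K(u)-K(v)\le\frac{u-v}{w-v}\big(K(w)-K(v)\big)\le j\,\frac{u-v}{w-v}.$$
We must show that this is at most
$$\gamma(u)(\rho u-v)=j\,\frac{(w-u)(\rho u-v)}{w(w-\rho u)}.$$
Write $v=(1-y)u$ and $w=(1+z)u$, with $y,z>0$. After clearing denominators, the difference is
$$(w-u)(\rho u-v)(w-v)-w(w-\rho u)(u-v)=\frac{u^3}{8}\big(z^2+8y^2z+y-6yz\big).$$
This is nonnegative, since the AM–GM inequality gives $z^2+8y^2z+y\ge3(8y^3z^3)^{1/3}=6yz$. ∎

**Lemma A.3.** Let $p$ and $p'$ have the same group sizes and totals. Let $u$ solve (2) for $(p,t)$, and let $u'$ solve it for $(p',t')$. Suppose $S=\{g:u'_g>u_g\}$ is nonempty and $p_g\succeq p'_g$ for all $g\in S$. Then $t'>t$.

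*Proof.* Let $d_g=\max\{u'_g-u_g,0\}$. The vectors $u+d$ and $u'-d$ are the coordinatewise maximum and minimum of $u$ and $u'$, so both lie in $P_\delta$. Apply (3) at $u$ with $z=u+d$, and at $u'$ with $z=u'-d$. This gives the outer inequalities in
$$t\sum_gd_g\le\sum_gd_g\gamma_g(u_g)<\sum_gd_g\gamma'_g(u'_g)\le t'\sum_gd_g.$$
The middle inequality holds because Lemma A.1 gives $\gamma_g(u_g)<\gamma_g(u'_g)\le\gamma'_g(u'_g)$ for $g\in S$. ∎

**Lemma A.4.** Program (2) has a unique solution. The path of Algorithm 1 is continuous and coordinatewise nondecreasing from $0$ to $N$. For each $k$, it contains exactly one point with $\sum_gK_g(u_g)=k$.

*Proof.* Fix $\bar t$ and consider $t\le\bar t$. The point $0$ has objective value $0$, so we may restrict (2) to the points with $\sum_g\Gamma_g(u_g)\le\bar t\sum_gN_g$. By Lemma A.1, this set is compact and the objective is strictly concave. The maximizer therefore exists, is unique, and is continuous in $t$. Also $u(0)=0$, because every $\gamma_g$ is positive.

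Lemma A.3 with $p=p'$ shows that $u(t)$ is nondecreasing. For $0\le s<1/\rho$, comparison with the feasible point $sN$ gives
$$\sum_gu_g(t)\ge s\sum_gN_g-\frac1t\sum_g\Gamma_g(sN_g).$$
Since $u_g(t)<N_g/\rho$, it follows that $u(t)\to N/\rho$ as $t\to\infty$. The two parts of the path thus join continuously.

Finally, $\sum_gK_g(u_g)$ is continuous, is strictly increasing in each coordinate, and runs from $0$ to $n$ along the path. ∎

**Lemma A.5.** The random merge in Step 3 exists, and it satisfies $nRel(g|\pi_k)=u_g^k$.

*Proof.* We use the following theorem [11, Theorem 1]. Given a real matrix and two laminar families of sets of its entries, there is a random integer matrix with that mean whose sum over each listed set is always the floor or ceiling of the original sum. (A family is laminar if any two of its sets are nested or disjoint.)

Apply this to $z_{gk}=x_g^k-x_g^{k-1}\ge0$. One family consists of the columns and the single entries. The other consists of the prefixes of each row.

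Every column sums to $1$, and row $g$ sums to $n_g$. Each outcome therefore assigns every position to one group and gives $n_g$ positions to $g$. Fill these positions in decreasing order of probability.

The number $X$ of members of $g$ in the top $k$ is $\lfloor x_g^k\rfloor$ or $\lceil x_g^k\rceil$, with mean $x^k_g$. Since $F_g$ is affine between these integers, $\mathbb E F_g(X)=F_g(x_g^k)=u_g^k$. ∎

### A.2 Proof of Theorem 5.2

Fix integers $m\ge1$ with $2m\le G$, $M\ge2$, and $L\ge2M/\delta$. Let $\eta=1/(2M)$ and $k=mM$. Every group has $L$ candidates and one of the three types below. We measure relevance in units of $\eta$. The last column bounds the relevance found in a group that receives $x$ reviews in expectation.

| Type | Probabilities in units of $\eta$ | Relevance found |
|---|---|---|
| flat | $M$ twos, then ones | at most $2x$ |
| sharp | one entry $M+1$, then ones | at most $M+x$ |
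| idle | all ones | at most $x$ |

The sharp vector majorizes the flat one, since their partial sums are $j+M$ and $j+\min\{j,M\}$. For $S\subseteq\{1,\dots,2m\}$, let $p^S$ be the instance in which the groups in $S$ are sharp, the rest of the first $2m$ groups are flat, and all others are idle.

Suppose $|S|\ge m$. Select the top candidate from $m$ of the sharp groups, and the top $M-1$ candidates from each of the other $m$ non-idle groups. This uses $k$ reviews and finds at least $m(3M-1)$ units. Each group contributes at most $2M$ units out of a total of at least $L$, so the selection is $\delta$-fair. The total $W$ found by the rule therefore satisfies
$$W\ge\alpha m(3M-1).$$

**Case I: $|S|=m$.** Let $U$ be the relevance found in the flat groups. They receive at least $U/2$ reviews, so
$$W\le U+mM+(k-U/2)=2mM+U/2.$$
Hence
$$U/m\ge2\alpha(3M-1)-4M. \tag{4}$$

**Case II: $|S|=m+1$.** Let $V$ be the relevance found in the sharp groups. They receive $X\ge V-(m+1)M$ reviews, so
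$$W\le V+2(k-X)\le(4m+2)M-V.$$
Using also $X\le k$, we obtain
$$V\le\min\big\{(4m+2)M-\alpha m(3M-1),\ (2m+1)M\big\}. \tag{5}$$

Now choose a uniformly random $m$-subset $S$ and a uniformly random $a\in\{1,\dots,2m\}\setminus S$. Given $S\cup\{a\}$, the group $a$ is uniform within that set. By monotonicity, the rule finds at least as much in $a$ under $p^{S\cup\{a\}}$ as under $p^S$. Taking expectations gives
$$\frac{\mathbb EU}{m}\le\frac{\mathbb EV}{m+1}.$$
Substitute (4) and (5), divide by $M$, and let $M\to\infty$:
$$(m+1)(6\alpha-4)\le\min\{4m+2-3\alpha m,\ 2m+1\}.$$
The first term gives $\alpha\le(8m+6)/(9m+6)$, which we use with $m=\lfloor G/2\rfloor$. The second term with $m=1$ gives $\alpha\le11/12$. ∎

### A.3 Proof of Theorem 6.1

**Order and monotonicity.** By concavity, $F_g(y)/y$ is nonincreasing, so each group stays in order. Sharpening a group weakly raises its keys and leaves all other keys fixed. Its number of positions in the top $k$ cannot fall, and neither can $F_g$. The rule is therefore monotone.

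**Effectiveness.** Fix $k$, and let $\theta>0$ be the key at position $k$. Consider a group with $x$ members in the top $k$, and drop its subscript. We claim that every integer $0\le y\le n_g$ satisfies
$$F(y)-\theta y\le\tfrac43F(x)-\theta x. \tag{6}$$
Take $y$ to be the group's number of positions under PRP and sum over groups. The terms in $\theta$ cancel, which gives the factor $3/4$.

It remains to prove (6). If $x=0$, then $F(1)\le\theta$, so $F(y)\le\theta y$ and (6) holds.

Let $x\ge1$. Since $m_x\ge x$, we have $h:=F(x)/x\ge F(m_x)/m_x\ge\theta$. The right side of (6) is thus nonnegative. This settles every $y$ with $F(y)\le\theta y$, including $y=0$. The case $y=x$ is immediate, and two cases remain.

**Case I: $1\le y<x$.** Let $s$ be the probability of the group's $x$-th candidate. Then $\theta m_x\le F(m_x)\le F(x)+sm_x$, so $3(x-1)(\theta-s)\le F(x)$. Since $x-y\le x-1$,
$$F(y)+\theta(x-y)\le F(x)+(\theta-s)(x-y)\le\tfrac43F(x).$$

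**Case II: $y>x$ and $F(y)>\theta y$.** Candidate $x+1$ is not selected, so $F(3x)\le3\theta x$. Because $F(y)/y$ is nonincreasing, we get $y<3x$ and hence $F(y)\le3\theta x$. Also $F(y)\le hy$. Therefore
$$F(y)-\theta y\le F(y)\Big(1-\frac\theta h\Big)\le3\theta x\Big(1-\frac\theta h\Big)\le x\Big(\frac{4h}3-\theta\Big).$$
The last inequality is equivalent to $(2h-3\theta)^2\ge0$. This proves (6).

**Optimality.** Let $k=M\ge2$. Take two groups of $M$ candidates, each with total probability $1$. In each, one candidate has probability $1-1/M$ and the others share the remainder equally. Every further group is a single candidate of probability $1/M$.

One of the first two groups receives at most $M/2$ positions. Replace its vector by the constant vector with entries $1/M$, which is no sharper. By Lemma A.6, it still receives at most $M/2$ positions.

The rule now finds at most $\frac12+1+(G-2)/M$. PRP finds at least $2(1-1/M)$, since one could select the other group's best candidate and $M-1$ members of the flattened group. The ratio of these bounds tends to $3/4$. ∎

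**Lemma A.6.** Under a deterministic order-preserving monotone rule, sharpening a group never lowers its number of positions in the top $k$.

*Proof.* Let $p_g\succeq p'_g$, and put $p^s=(1-s)p'_g+sp_g$ for $s\in[0,1]$. These vectors are sorted and become sharper as $s$ grows. Their entries are all at least some $\mu>0$. Let $F^s$ be their partial sums, and let $x(s)$ be the group's number of positions.

Suppose $0<s'-s<\mu/N_g$ and $x(s')<x(s)$. Then
$$F^{s'}(x(s'))\le F^{s'}(x(s))-\mu\le F^s(x(s))+(s'-s)N_g-\mu<F^s(x(s)),$$
which contradicts Axiom 1. Finitely many such steps lead from $0$ to $1$, so $x(1)\ge x(0)$. ∎

### A.4 Proof of Proposition 6.2

Take two groups of $M^2$ candidates, all with probability $1/M$, and let $k=2M$. One group, say A, receives at least $M$ positions.

Sharpen A so that $M$ of its candidates have probability $1-1/M$ and the others share the remaining mass $1$ equally. Both groups still have $N_g=M$, so $\delta_{max}\le1/M$.

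By Lemma A.6, A keeps at least $M$ positions, so its cost is at most $1/M$. The other group has at most $M$ positions, so its cost is at least $1-1/M$. ∎
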